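# When many hidden causes resolve Simpson's paradox: a discrete Frisch–Reiersøl theorem for pairwise tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Simpson's paradox, the association between binary variables $A_1$ and $A_2$ changes sign after conditioning on a lurking variable. Hovhannisyan and Allahverdyan showed that a single binary common cause always confirms the conditioned (fine-grained) sign. We study any number $d$ of binary lurking variables, each an independently corrupted reading of its own binary cause. The causes may have any joint distribution, and the error rates are unknown. We first assume that the lurking variables interact in pairs, with strengths that do not depend on $(A_1,A_2)$. Explicit inequalities on the observed table then ensure that, in each of the $2^d$ hidden strata, the association is at least as strong as the fine-grained one.

For pairwise log-linear tables, with all variables allowed to be misread, we obtain an exact criterion. No nonzero conditional association can be reversed by the hidden causes if and only if every cycle of the interaction graph has an even number of positive edges. This is a discrete counterpart of the Frisch–Reiersøl theorem on linear errors-in-variables models. Sufficiency extends to nearby tables, to arbitrary higher-order interactions when the lurking variables are strongly coupled, and to conditionally Gaussian lurking variables. Finally, with conditionally independent lurking variables, a $k$-valued cause permits at most $k-1$ successive reversals occurring in every order of conditioning. If all $k-1$ occur, the last one gives the hidden sign.

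**Impact Statement.** Adjusted odds ratios are usually computed from several imperfectly recorded covariates, and the errors are often presumed only to weaken the associations. For pairwise log-linear tables and independent, nondifferential errors, this paper determines exactly when that presumption holds for all the observed associations. The criterion uses only the signs of the observed interactions. It needs no validation sample, no error rates and no model for the hidden causes.

## I. Introduction

An association that holds in every subgroup of a population can be reversed in the population as a whole [1], [2]. This is Simpson's paradox. It leaves a decision-maker with two opposite recommendations, the aggregated one and the fine-grained one. The standard advice is to choose between them with a causal diagram of the observed variables [3], [4]. Often, however, the variable $B$ that defines the subgroups is only a trace of an unobserved variable $C$. What matters is then the association given $C$.

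Hovhannisyan and Allahverdyan [5] found that this hidden association can sometimes be read from the data. If $B$ and $C$ are binary and $C$ screens $B$ from $A=(A_1,A_2)$, the paradox itself forces both hidden strata to agree with the fine-grained option. They also reported that a cause with three values can support either option.

Real studies condition on many covariates, and two binary causes already make four hidden strata. Can anything be concluded there? Applying the result of [5] to one variable after another does not settle the question, because correcting one variable changes the table on which the next correction acts.

We consider $d$ binary causes, each read with independent errors by one lurking variable. The results are as follows.

- Theorem 1 bounds the odds ratio in every hidden stratum by the odds ratio in the corresponding observed stratum. It requires that each lurking variable *masks*, a condition weaker than producing a Simpson reversal. It also requires that the lurking variables interact in pairs, independently of $A$, and do not attract each other.
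- Theorem 2 treats pairwise log-linear tables in which every variable may be misread. It gives a necessary and sufficient condition for all the observed signs to be reliable.
- Theorem 3 allows arbitrary higher-order interactions, when the couplings are strong or the table is close to a suitable pairwise one.
- Theorem 4 treats a single cause with any finite number of values, given which $A$ and the lurking variables are independent.

Section II states the problem and reviews earlier work. Sections III and IV prove the two main theorems, and Section V proves the extensions. Section VI gives examples, Section VII adds Gaussian variables, and Section VIII concludes.

## II. Formulation of the problem and previous works

### A. The paradox with several lurking variables

Binary variables take the values 0 and 1. The odds ratio of a $2\times2$ table $M$ is

$$\mathrm{OR}[M]=\frac{M_{00}M_{11}}{M_{10}M_{01}}. \tag{1}$$

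The association is positive if $\mathrm{OR}>1$ and negative if $\mathrm{OR}<1$. For a table with zeros, $\mathrm{OR}[M]\le\omega$ means $M_{00}M_{11}\le\omega M_{10}M_{01}$. Normalization plays no role below.

Let $A_1$ be the target, $A_2$ the control variable, and $B=(B_1,\dots,B_d)$ the lurking variables. The observed table $p(a,b)$ is assumed known and positive. We write the paradox as

$$\mathrm{OR}\Big[\sum_b p(\cdot,b)\Big]>1,\qquad \mathrm{OR}[p(\cdot,b)]<1\quad\text{for all }b. \tag{2}$$

The opposite direction is obtained by relabeling $A_1$.

### B. Earlier approaches to the hidden association

*1) Misclassified confounders.* Bross [6] showed that nondifferential errors weaken the association in a single $2\times2$ table. Greenland [7] argued that adjusting for a misclassified confounder removes part of the bias. Rigorous versions and counterexamples are given in [8]–[11]; see [12] for a recent treatment of one binary confounder in linear regression. The results of [9], [11] that cover several confounders assume that these are mutually independent and act monotonically on treatment and outcome. Both assumptions concern unobserved variables.

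*2) Additional information.* The hidden association can be recovered if the error rates are known, or if further proxies are available [13], [14]. Otherwise one can study the set of all error matrices compatible with the data [15]. We take the latter viewpoint.

*3) Linear errors-in-variables models.* Frisch [16] asked what a covariance matrix $\Sigma$ reveals when every variable contains independent additive noise. Reiersøl's theorem [17] singles out the case where $\Sigma^{-1}$ has positive entries after changing the signs of some variables. Exactly in this case, the noise-free variables can satisfy at most one linear relation, and the signs of its coefficients are then determined; see [18], [19]. Klepper [20] obtained bounds for linear regressions with misclassified binary regressors.

This linear theory is the closest antecedent of our sign criterion. It works with second moments, and it does not determine the association within a hidden stratum. I know of no earlier counterpart for conditional odds ratios.

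## III. Many binary common causes

### A. Causes and screening

Let $C=(C_1,\dots,C_d)$ be binary causes, and let $f(a,c)$ be their joint distribution with $A$. We assume that

$$p(a,b)=\sum_c f(a,c)\prod_{l=1}^d K_l(b_l|c_l), \tag{3}$$

where the $K_l$ are unknown stochastic matrices. Thus $C$ screens $A$ from $B$. Nothing is assumed about $f$ except $f\ge0$. For $d=1$ this is the setting of [5].

A singular $K_l$ would make $B_l$ independent of all other variables, and we exclude this. We label $C_l$ so that $\det K_l>0$. The inverses of such matrices are exactly the matrices

$$L_l=\begin{pmatrix}1+u_l&-v_l\\-u_l&1+v_l\end{pmatrix},\qquad u_l,v_l\ge0. \tag{4}$$

We call the action of $L_l$ on the $l$-th index a *sharpening*. A *hidden table* is any nonnegative table obtained from $p$ by sharpenings.

Two observations will be used repeatedly. First, suppose that $f\ge0$ (or $f>0$). Then applying only some of the $L_l$ to $p$ also gives a nonnegative (or positive) table, since that table is obtained from $f$ by applying the remaining $K_l$.

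Second, $L_l^\theta=(1-\theta)I+\theta L_l$ is a sharpening for $0\le\theta\le1$. Expanding the product and using the first observation gives

$$f^\theta\equiv\Big(\bigotimes_l L_l^\theta\Big)p\ \ge\ (1-\theta)^d\,p. \tag{5}$$

So every hidden table is a limit of positive hidden tables. It therefore suffices to prove non-strict inequalities for positive ones.

We also need the following form of Bross's result [6].

**Lemma 1:** Let $M$ be a positive $2\times2$ table with $\mathrm{OR}[M]\le1$. If sharpening one index gives a positive table $M'$, then $\mathrm{OR}[M']\le\mathrm{OR}[M]$.

*Proof.* Put $\rho_y=M_{1y}/M_{0y}$, so that $\mathrm{OR}[M]=\rho_1/\rho_0$ and $\rho_1\le\rho_0$. Sharpening the first index multiplies $\rho_y$ by

$$\frac{1+v-u/\rho_y}{1+u-v\rho_y}. \tag{6}$$

The numerator is positive and nondecreasing in $\rho_y$. The denominator is positive and nonincreasing. ∎

### B. Masking variables

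Fix the values of all lurking variables except $B_l$, and let $r(a)$ be the odds of $B_l=1$ given $A=a$. We say that $r$ *masks* if

$$r(00)+r(11)\ge r(10)+r(01),\qquad \frac1{r(00)}+\frac1{r(11)}\ge\frac1{r(10)}+\frac1{r(01)}. \tag{7}$$

This property is unchanged by multiplying $r$ by a constant or by relabeling $B_l$. The next lemma is proved in Appendix A.

**Lemma 2:**

(i) If both strata $B_l=0$ and $B_l=1$ have $\mathrm{OR}<1$ and their sum has $\mathrm{OR}>1$, then $r$ masks.

(ii) If $r(a)=\rho\,\rho_1^{a_1}\rho_2^{a_2}$ with $\rho_1,\rho_2\ge1$, then $r$ masks.

(iii) If $r$ masks, then $r(10)$ and $r(01)$ lie between $r(00)$ and $r(11)$.

(iv) If $r$ does not mask, an arbitrarily small sharpening of $B_l$ raises the odds ratio in one of the two strata.

### C. Masking and repulsion resolve the paradox

Consider observed tables of the form

$$p(a,b)=w(a)\,\nu(b)\prod_{l=1}^d r_l(a)^{b_l},\qquad \nu(b)=\prod_{l<m}W_{lm}^{\,b_lb_m}, \tag{8}$$

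with positive $w$, $r_l$ and $W_{lm}=W_{ml}$. Here $W_{lm}$ is the conditional odds ratio between $B_l$ and $B_m$. The functions $w$ and $r_l$ are arbitrary, so the association between $A_1$ and $A_2$ may vary with $b$. For $d=1$, every positive table has this form.

The following theorem says that residual confounding then has a known direction in every hidden stratum.

**Theorem 1:** Let $p$ have the form (8). Assume that every $r_l$ masks, with $B_l$ labeled so that $r_l(00)\le r_l(11)$, and that $W_{lm}\le1$ for all $l<m$. Then every $f\ge0$ satisfying (3) obeys

$$\mathrm{OR}[f(\cdot,c)]\le\mathrm{OR}[p(\cdot,b=c)]\qquad\text{for all }c\in\{0,1\}^d. \tag{9}$$

In particular, under the paradox (2), the hidden association is negative in every stratum where neither $A_1$ nor $A_2$ is constant.

If $C$ suffices to control confounding, (9) gives the sign of the causal effect in each such stratum. The bound is attained at $C=B$. By Lemma 2(iv), masking is necessary for (9). For $d=1$, Lemma 2(i) shows that the theorem recovers the result of [5] for positive tables and adds a bound on the size of the effect.

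The idea of the proof is to regard $A$ as an external field acting on the lurking variables. A hidden probability is then a partition function with signed weights. We show that all variances and covariances under these weights are nonpositive, as long as the hidden table stays positive.

*Proof.* We use induction on $d$; the case $d=0$ is trivial. By (5), we may assume that $f^\theta>0$ for all $\theta\in[0,1]$. For $h\in\mathbb R^d$ put

$$Z_c(h)=\sum_b\nu(b)\,e^{h\cdot b}\prod_lL_l(c_l,b_l). \tag{10}$$

With $h^a_l=\ln r_l(a)$, we have $f(a,c)=w(a)Z_c(h^a)$. For fixed $c$ introduce

$$\xi_l=e^{(1-2c_l)h_l},\qquad F=\ln Z_c(h)-c\cdot h. \tag{11}$$

*Step 1: signs of the derivatives.* We claim that, for any sharpenings and any $h$ at which all $2^d$ numbers $Z_c(h)$ are positive,

$$\frac{\partial F}{\partial\xi_l}\le0,\qquad\frac{\partial^2F}{\partial\xi_l^2}\le0, \tag{12}$$

$$\frac{\partial^2\ln Z_c}{\partial h_l\,\partial h_m}\le0\qquad\text{for all }l,m. \tag{13}$$

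Undo the sharpening of the $l$-th variable. The resulting table is positive. Its entries with $b_l=x$, and with the other indices equal to those of $c$, have the form $e^{xh_l}y_x$, where $y_x>0$ does not depend on $h_l$. Hence

$$e^{-c_lh_l}Z_c=L_l(c_l,c_l)\,y_{c_l}+L_l(c_l,1-c_l)\,y_{1-c_l}\,\xi_l .$$

By (4), $e^F$ is affine and nonincreasing in $\xi_l$. This gives (12). It also gives (13) for $l=m$, since $\partial_{h_l}^2F=\xi_l\,\partial_{\xi_l}F+\xi_l^2\,\partial^2_{\xi_l}F$.

For $l\ne m$, undo the sharpenings of both variables. The resulting table is again positive. Let $Y_{xy}$ be its entries with $(b_l,b_m)=(x,y)$ and with the other indices equal to those of $c$.

The table $\nu(b)e^{h\cdot b}$ itself has the form (8), with $d-2$ lurking variables and with $a=(1-x,1-y)$. The odds of the $k$-th variable are proportional to $W_{kl}^{-a_1}W_{km}^{-a_2}$. They are nondecreasing in $a$ and mask by Lemma 2(ii). The induction hypothesis therefore gives

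$$\mathrm{OR}[Y]\le W_{lm}\le1 .$$

Now $Z_c=\sum_{x,y}T_{xy}$, where $T_{xy}=L_l(c_l,x)L_m(c_m,y)Y_{xy}$. We have $\partial_{h_l}T_{xy}=xT_{xy}$ and $\partial_{h_m}T_{xy}=yT_{xy}$. Thus

$$Z_c^2\,\frac{\partial^2\ln Z_c}{\partial h_l\partial h_m}=T_{00}T_{11}-T_{10}T_{01}=\big[L_l(c_l,0)L_l(c_l,1)\big]\big[L_m(c_m,0)L_m(c_m,1)\big]\det Y. \tag{14}$$

All three factors on the right are nonpositive. This proves (13).

*Step 2: positivity at intermediate fields.* By Lemma 2(iii), the four fields $h^a$ lie in the box

$$H=\{h:\ h^{00}\le h\le h^{11}\},$$

where the inequalities are coordinatewise. We claim that every $Z_c$ is positive on all of $H$.

Define $Z_c^\theta$ by (10) with $L_l^\theta$ in place of $L_l$. Let $\Theta$ be the set of $\theta\in[0,1]$ for which all $Z^\theta_c$ are positive on $H$. It contains 0, and it is open in $[0,1]$ because $H$ is compact.

Take $\theta\in\Theta$ and $h\in H$, and put $h'=h^{00}+h^{11}-h\in H$. For $s,t\in[0,1]$, the point $h^{00}+s(h-h^{00})+t(h^{11}-h)$ lies in $H$. Both direction vectors are nonnegative. So by (13), $\ln Z_c^\theta$ at this point has a nonpositive mixed derivative in $s$ and $t$. Integrating over the unit square gives

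$$Z_c^\theta(h)\,Z_c^\theta(h')\ \ge\ Z_c^\theta(h^{00})\,Z_c^\theta(h^{11}). \tag{15}$$

At a limit point $\theta$ of $\Theta$, (15) still holds and both factors on the left are nonnegative. The right side is positive because $f^\theta>0$. Hence $Z_c^\theta(h)>0$. Thus $\Theta$ is also closed, and $1\in\Theta$.

*Step 3: interpolation in $A$.* Fix $c$. Let $\xi_l(s,t)$ be the bilinear function on $[0,1]^2$ whose value at the corner $a$ is $r_l(a)^{1-2c_l}$. Define $h_l(s,t)$ from it by (11).

By Lemma 2(iii), each $h_l$ is nondecreasing in $s$ and in $t$. Hence $h(s,t)\in H$ and $\partial_s\xi_l\,\partial_t\xi_l\ge0$. By (7), $\partial_s\partial_t\xi_l\ge0$. Step 2 allows us to apply (12) and (13) throughout the square, and the chain rule gives

$$\partial_s\partial_tF=\sum_{l\ne m}\frac{\partial^2\ln Z_c}{\partial h_l\partial h_m}\,\partial_sh_l\,\partial_th_m+\sum_l\Big[\frac{\partial^2F}{\partial\xi_l^2}\,\partial_s\xi_l\,\partial_t\xi_l+\frac{\partial F}{\partial\xi_l}\,\partial_s\partial_t\xi_l\Big]\le0. \tag{16}$$

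At the corner $a$ we have $e^F=\nu(c)f(a,c)/p(a,c)$. Integrating (16) over the square therefore gives (9).

Finally, under (2), inequality (9) gives $\det f(\cdot,c)<0$ unless $f(10,c)f(01,c)=0$. In that case a diagonal entry vanishes too, so a whole row or column is zero. ∎

For $c=(0,\dots,0)$, the sum (10) is proportional to the partition function of a repulsive lattice gas at negative fugacities. In that case the signs (12) and (13) follow from the theory of Shearer [21] and of Scott and Sokal [22], through the alternating signs of the Mayer coefficients. When $c$ contains both zeros and ones, the gas has two species that attract each other, and that sign rule does not apply. The induction above covers all $2^d$ strata.

## IV. A sign criterion for pairwise tables

We now treat all $n=d+2$ variables alike and allow each of them to be misread. A hidden table is any nonnegative table obtained from $p$ by sharpening any of its $n$ indices. Let the observed table be pairwise log-linear, i.e., an Ising model:

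$$p(x)\propto\prod_i\lambda_i^{x_i}\prod_{i<j}W_{ij}^{\,x_ix_j},\qquad x\in\{0,1\}^n. \tag{17}$$

Here $W_{ij}$ is the odds ratio of $X_i$ and $X_j$ given all the other variables. Equivalently, $\ln W_{ij}$ is the coefficient of $X_j$ in the logistic regression of $X_i$ on the rest. A *hidden odds ratio* of $i,j$ is their odds ratio in a hidden table, with the other indices fixed.

**Corollary 1:** If all $W_{ij}\le1$ in (17), then every hidden odds ratio of every pair $i,j$ is at most $W_{ij}$.

*Proof.* We may assume that the hidden table is positive. Take $A=(1-X_i,1-X_j)$. By Lemma 2(ii), Theorem 1 applies to the sharpening of the other $n-2$ variables. Then apply Lemma 1 to $i$ and to $j$. ∎

Join $i$ and $j$ by a *positive edge* if $W_{ij}>1$, and by a *negative edge* if $W_{ij}<1$. Call a cycle *unsafe* if it has an odd number of positive edges. Relabeling a variable changes the signs of all edges at that vertex, so it does not affect which cycles are unsafe. We use Harary's balance theorem [23], with the two signs interchanged: a signed graph has no unsafe cycle if and only if some relabeling makes all its edges negative.

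**Theorem 2:** Let $p$ have the form (17).

(a) Suppose that the edge $ij$ lies on no unsafe cycle. Then every hidden odds ratio of $i,j$ is at most $W_{ij}$ if $W_{ij}<1$, and at least $W_{ij}$ if $W_{ij}>1$.

(b) Suppose that the edge $ij$ lies on an unsafe cycle without chords. Then there are positive hidden tables in which the odds ratio of $i,j$ in some stratum is reversed, with arbitrarily large $|\ln\mathrm{OR}|$. No errors in $X_i$ or $X_j$ are needed.

(c) Consequently, no edge can be reversed in any stratum of any hidden table if and only if the graph has no unsafe cycle.

Part (b) holds for every table with such a cycle, however strong the association of $i,j$ is.

*Proof of (a).* We may assume that the hidden table is positive. Let $D$ be the block of the graph that contains $ij$. It is either this single edge or a maximal 2-connected subgraph.

We first check that $D$ has no unsafe cycle; this is a standard fact [24]. Suppose that it has one, which then does not contain the edge $ij$. By Menger's theorem, two disjoint, possibly trivial, paths lead from $i$ and $j$ to this cycle. Together with the edge $ij$ and either of the two arcs between their endpoints, they form two cycles through $ij$. The numbers of positive edges on these cycles have different parities, so one is unsafe. This contradicts the assumption.

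Now sharpen the variables outside $D$ and fix their values. Each connected component of the graph outside $D$ is adjacent to at most one vertex of $D$. The resulting positive table on $D$ is thus the product of the pair factors within $D$ and of functions of single variables. So it has the form (17), with the same $W$'s. Relabel it so that all its edges are negative, and apply Corollary 1.

*Proof of (b).* Let the cycle be $i,l_1,\dots,l_k,j$. Relabel so that the $k+1$ edges other than $ij$ are negative. Since the cycle is unsafe, $W_{ij}>1$.

Sharpen only $l_1,\dots,l_k$, each with $u=v=\epsilon/(1-\epsilon)$, where $0\le\epsilon<1$. Up to a positive factor, the sharpening matrix has 1 on the diagonal and $-\epsilon$ off it. We use this normalization, which also makes sense at $\epsilon=1$.

Fix all indices except $i$ and $j$. Since the cycle has no chords, the remaining table is a positive multiple of $W_{ij}^{x_ix_j}T_{x_ix_j}$, where

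$$T=D_0E_0D_1E_1\cdots D_kE_kD_{k+1}. \tag{18}$$

The matrices $E_0,\dots,E_k$ have the form $\begin{pmatrix}1&1\\1&W\end{pmatrix}$ with $W<1$, one for each edge of the path. The matrices $D_0$ and $D_{k+1}$ are diagonal and positive. For $\epsilon>0$, each of $D_1,\dots,D_k$ is diagonal with one positive and one negative entry.

So exactly $2k+1$ factors have negative determinant. Hence $\det T<0$ in every stratum, for all $0<\epsilon\le1$.

At $\epsilon=0$ all entries of all the matrices $T$ are positive. At $\epsilon=1$, changing the hidden value of $l_1$ replaces $T$ by $-T$, so some entry is negative. There is therefore a first value $\epsilon_*\in(0,1)$ at which an entry of some $T$ vanishes. For this $T$,

$$T_{10}T_{01}>T_{00}T_{11}\ge0,$$

so the vanishing entry is diagonal. For $\epsilon<\epsilon_*$ the whole hidden table is positive. As $\epsilon\uparrow\epsilon_*$, the odds ratio in this stratum tends to 0, although $W_{ij}>1$.

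*Proof of (c).* If there is no unsafe cycle, use (a). Otherwise take a shortest unsafe cycle. A chord would split it into two shorter cycles, one of them unsafe. So it has no chord, and (b) applies. ∎

For three variables, a Simpson reversal in a pairwise table forces the triangle to be safe, by Lemma 2(i) and (iii). This explains why the paradox alone suffices in [5]. With more variables it no longer suffices, as Section VI-B shows.

## V. More general tables and causes

### A. Higher-order interactions

The form (8) can be dropped when the lurking variables are strongly coupled. Also, the reliability of the signs survives small deviations from (17) when the graph is complete.

**Theorem 3:**

(a) Let $p(a,b)$ be any positive table. Assume that, given any values of the remaining variables, each pair $A_i,B_l$ has odds ratio at least 2, and each pair $B_l,B_m$ has odds ratio at most $1/2$. Then (9) holds for every $f\ge0$ satisfying (3). The constant 2 cannot be lowered, even for $d=1$.

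(b) Let $p_0$ have the form (17), with a complete graph and no unsafe cycle. Then $p_0$ has a neighborhood in the set of all distributions on $\{0,1\}^n$ with the following property. In every hidden table of every $p$ in this neighborhood, the determinant of each pair $i,j$ in each stratum is nonzero and has the sign of $W_{ij}-1$.

*Proof of (a).* Assume $f>0$, and relabel both $A_1$ and $A_2$. Now all conditional odds ratios involving a lurking variable are at most $1/2$. We show that sharpening one variable $B_l$ raises no conditional odds ratio. The assumption is then preserved, so the variables can be sharpened one at a time, and (9) follows.

For a pair containing $B_l$, use Lemma 1. For any other pair, fix the remaining variables, and let $r$ be the odds of $B_l$ as a function of this pair. Then

$$2r(11)\le r(10),\,r(01)\le r(00)/2,$$

which implies (7). Theorem 1 with $d=1$ applies.

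For sharpness, take $1<t<2$ and, in the original labeling, $r(11)=1$, $r(10)=r(01)=1/t$ and $r(00)$ small. All conditional odds ratios between $A_i$ and $B$ are at least $t$, but (7) fails. By Lemma 2(iv), so does (9). ∎

Part (b) is proved in Appendix B.

### B. Non-binary causes

Now let $C$ be a single cause with finitely many values, and let $A,B_1,\dots,B_m$ be independent given $C$. The $B_l$ may take any finite number of values. For a set $S$ of lurking variables with values $b_S$, put $q(b_S)=\det p(\cdot,b_S)$. The empty set gives the aggregated table.

We say that there is an *$m$-fold paradox* with final sign $\sigma=\pm1$ if

$$\sigma\,(-1)^{m-|S|}q(b_S)>0\quad\text{for all }S\text{ and }b_S .$$

Thus each added variable reverses the association in every stratum, in whatever order the variables are added. This is a strong requirement, but it assumes no log-linear form. For $m=1$ it is the usual paradox.

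**Theorem 4:** In this setting, an $m$-fold paradox requires $C$ to have at least $m+1$ values. If $C$ has exactly $m+1$ values, the association has the final sign $\sigma$ for each of them. Such paradoxes exist for every $m$, and the conclusion about the sign can fail with $m+2$ values.

*Proof.* Let $C$ take the values $0,\dots,m$. If it has fewer, add values of probability zero. The paradox consists of strict inequalities. We may therefore perturb the probabilities $p(b_l|c)$ to be positive, keeping the tables $U_c=p(A=\cdot,C=c)$ fixed.

Write $\det\sum_c\pi_cU_c=\sum_{c,c'}Q_{cc'}\pi_c\pi_{c'}$, so that $Q_{cc}=\det U_c$. Put

$$G_l(c,c')=\sum_{b_l}\frac{p(b_l|c)\,p(b_l|c')}{p(b_l|C=l)}.$$

This equals 1 whenever $c=l$ or $c'=l$. Since $p(\cdot,b_S)=\sum_cU_c\prod_{l\in S}p(b_l|c)$, we obtain

$$\sum_S(-1)^{m-|S|}\sum_{b_S}\frac{q(b_S)}{\prod_{l\in S}p(b_l|C=l)}=\sum_{c,c'}Q_{cc'}\prod_{l=1}^m\big[G_l(c,c')-1\big]=\det U_0\prod_{l=1}^m\big[G_l(0,0)-1\big]. \tag{19}$$

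Every term on the left has the sign $\sigma$. By the Cauchy–Schwarz inequality, $G_l(0,0)\ge1$. Hence $\sigma\det U_0>0$. Any value of $C$ can be labeled 0, so $\sigma\det U_c>0$ for all $c$. In particular, no value has probability zero. The examples are constructed in Appendix C. ∎

## VI. Examples

Both examples are constructed. Each cell lists the counts for $a=00,10,01,11$.

| $b_1b_2$ | Example A | Example B |
|---|---|---|
| 00 | 32, 16, 16, 4 | 128, 48, 48, 8 |
| 10 | 8, 16, 16, 16 | 8, 48, 3, 8 |
| 01 | 8, 16, 16, 16 | 8, 3, 48, 8 |
| 11 | 1, 8, 8, 32 | 8, 48, 48, 128 |
| total | 49, 56, 56, 68 | 152, 147, 147, 152 |

### A. Two indications for a treatment

Let $A_1$ be death, $A_2$ a treatment, and $B_1,B_2$ two imperfect diagnoses. Each diagnosis makes both treatment and death more likely. The aggregated odds ratio is $17/16$, while every stratum has odds ratio $1/2$.

The table $p(a,b)$ has rank 3. So no single binary cause screens $A$ from $(B_1,B_2)$, and the theorem of [5] does not apply to this pair of diagnoses. However, (8) holds with $r_l(a)=4^{a_1+a_2-1}$ and $W_{12}=1/2$. Under (3), Theorem 1 shows that the odds ratio is at most $1/2$ for each combination of the two true diseases, whatever the error rates are.

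### B. A reversal that cannot be trusted

Here the aggregated odds ratio is $(152/147)^2>1$, and every stratum has odds ratio $4/9$. The table is pairwise. Its graph is the cycle $A_1B_1B_2A_2$ with three positive edges, which is unsafe.

Let each cause be misread with probability $1/33$, so that $\epsilon=1/32$. The hidden table is positive. Its stratum $c=01$ is proportional to

$$p(\cdot,01)-\epsilon\,[p(\cdot,00)+p(\cdot,11)]+\epsilon^2p(\cdot,10),$$

whose entries in counts are approximately $(3.758,\ 0.0469,\ 45.00,\ 3.758)$. Its odds ratio is about $6.7$, and the same holds for $c=10$. Error rates of 3% thus overturn the fine-grained option in two of the four hidden strata.

## VII. Adding Gaussian lurking variables

Let the data also contain a vector $Y\in\mathbb R^g$, with joint density

$$p(x,y)\propto p_1(x)\exp\Big[y^{\rm T}(\mu-Mx)-\tfrac12\,y^{\rm T}\Lambda y\Big]. \tag{20}$$

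Here $p_1$ has the form (17) and $\Lambda$ is positive definite. The binary variables are misread as before. The vector $Y$ equals a hidden vector $Y^*$ plus centered Gaussian noise with an unknown diagonal covariance matrix $\Psi$. This noise is independent of the hidden variables and of the other errors. We assume that $\Lambda^{-1}-\Psi$ is positive definite, so that $Y^*$ is nondegenerate.

**Theorem 5:** Assume that, after relabelings and sign changes, all $W_{ij}\le1$ and all entries of $M$ and $\Lambda$ are nonnegative. Then the odds ratio of any two hidden binary variables $i,j$, given all other hidden variables, is at most $W_{ij}$.

*Proof.* Given $x$, the vector $Y$ is Gaussian with mean $\Lambda^{-1}(\mu-Mx)$ and covariance $\Lambda^{-1}$. Dividing characteristic functions shows that $Y^*$ given $x$ is Gaussian with the same mean and covariance $\Lambda^{-1}-\Psi$. The eigenvalues of $\Psi\Lambda$ lie in $[0,1)$, so

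$$(\Lambda^{-1}-\Psi)^{-1}=\Lambda+\Lambda\Gamma\Lambda,\qquad\Gamma=\sum_{k\ge0}(\Psi\Lambda)^k\Psi. \tag{21}$$

The matrix $\Gamma$ is symmetric and has nonnegative entries. The joint density of $X$ and $Y^*$ is thus proportional to $p(x,y)e^{-z^{\rm T}\Gamma z/2}$, where $z=\mu-Mx-\Lambda y$.

For fixed $y$ this is a pairwise table in $x$, with odds ratios

$$W_{ij}\exp[-(M^{\rm T}\Gamma M)_{ij}]\le W_{ij}\le1.$$

Sharpening its binary indices gives the hidden density. That density is continuous in $y$, hence nonnegative for every $y$. Corollary 1 applies. ∎

Without binary variables, (21) is the classical linear argument. It also accounts for the scalar Gaussian theorem of [5]. For three variables, a reversal implies $\Lambda_{12}\Lambda_{13}\Lambda_{23}>\Lambda_{12}^2\Lambda_{33}>0$, so sign changes make all entries of $\Lambda$ positive.

## VIII. Conclusion

A common cause need not be minimal to resolve Simpson's paradox. Suppose that each lurking variable is an independently corrupted reading of its own binary cause. For observed tables of the form (8), masking and the absence of attraction guarantee the fine-grained option for any number of arbitrarily dependent causes. For pairwise tables, all the observed signs are reliable exactly when there is no unsafe cycle.

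Three questions remain open. First, Theorem 2 does not decide the fate of an individual edge that lies on unsafe cycles, all of which have chords. Second, the neighborhood in Theorem 3(b) is obtained by compactness, and a useful estimate of its size is needed for finite samples. Third, I do not know an explicit necessary and sufficient condition for tables with arbitrary higher-order interactions.

## Appendix

### A. Proof of Lemma 2

(i) Let $M$ and $N$ be the two strata, so that $N_a=r(a)M_a$. By assumption,

$$0<\det(M+N)-\det M-\det N=M_{00}M_{11}[r(00)+r(11)]-M_{10}M_{01}[r(10)+r(01)].$$

Since $M_{00}M_{11}<M_{10}M_{01}$, the first inequality in (7) follows. Interchanging $M$ and $N$ gives the second.

(ii) The differences between the two sides in (7) are $\rho(\rho_1-1)(\rho_2-1)$ and $\rho^{-1}(\rho_1^{-1}-1)(\rho_2^{-1}-1)$. Both are nonnegative.

(iii) Let $x\le y$ be the values $r(00),r(11)$, and let $s\le t$ be the other two. Put $\delta=t-y$ and $\delta'=x-s$. Then (7) reads

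$$\delta\le\delta',\qquad yt\,\delta'\le sx\,\delta .$$

Hence $(yt-sx)\delta'\le0$. If $yt>sx$, then $\delta\le\delta'\le0$, as claimed. Otherwise $x=y$ and $s=t$, and (7) forces all four values to coincide.

(iv) With $u=0$, sharpening multiplies the stratum $B_l=0$ entrywise by $1-vr(a)$. So $\ln\mathrm{OR}$ changes by

$$-v\,[r(00)+r(11)-r(10)-r(01)]+O(v^2).$$

With $v=0$, the same formula holds for the stratum $B_l=1$, with $u$ and $1/r$ in place of $v$ and $r$. Small sharpenings keep the table positive. If either inequality in (7) fails, the corresponding change is positive. ∎

### B. Proof of Theorem 3(b)

Relabel so that all $W_{ij}<1$. We first show that every hidden table of $p_0$ is positive at each configuration containing both a 0 and a 1. Sharpen the variables one at a time. Suppose that the claim holds for a hidden table $g$, and let $g'=L_lg\ge0$.

Take such a configuration with $x_l=0$, and choose $m$ with $x_m=1$. Let $g_{st}$ denote the entries with $(x_l,x_m)=(s,t)$ and with the other indices fixed. Then $g_{01},g_{10}>0$. From $g'_{00}\ge0$ and Corollary 1,

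$$v\,g_{10}g_{11}\le(1+u)\,g_{00}g_{11}\le(1+u)W_{lm}\,g_{10}g_{01}.$$

Therefore

$$g'_{01}=(1+u)g_{01}-v\,g_{11}\ge(1+u)(1-W_{lm})\,g_{01}>0.$$

The case $x_l=1$ is symmetric. Together with Corollary 1, this shows that every conditional determinant of every hidden table of $p_0$ is strictly negative.

Suppose now that the theorem fails. Then there are tables $p_k\to p_0$ with hidden tables $f_k$, each having a nonnegative conditional determinant. Pass to a subsequence along which this determinant has the same position, and along which $f_k$ and all the error matrices converge.

No limiting error matrix is singular, since otherwise one variable would be independent of the rest under $p_0$. So the limit of $f_k$ is a hidden table of $p_0$ with a nonnegative conditional determinant. This is a contradiction. ∎

### C. Examples for Theorem 4

Take distinct $t_0,\dots,t_m\in(0,1)$, and binary $B_l$ with $p(B_l=1|c)=t_c$. Let $\ell_0,\dots,\ell_m$ be the Lagrange interpolation polynomials for these nodes. For small $\epsilon>0$ put

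$$p(a_1,a_2,c)\propto1+\epsilon(2a_1-1)\,\ell_c(-1)+\epsilon(2a_2-1)\,\ell_c(2).$$

Consider a stratum $b_S$ with $i$ ones and $j$ zeros. Since $i+j\le m$,

$$\sum_c\ell_c(z)\,t_c^i(1-t_c)^j=z^i(1-z)^j.$$

The table of this stratum is therefore proportional to $N+\epsilon(2a_1-1)\alpha+\epsilon(2a_2-1)\beta$, where $N$ does not depend on $a$, $\alpha=(-1)^i2^j$ and $\beta=2^i(-1)^j$. The determinant of the latter table is

$$-4\epsilon^2\alpha\beta=-4\epsilon^2(-2)^{|S|}.$$

This is an $m$-fold paradox whose cause has $m+1$ values.

Finally, add one more value of $C$, with a sufficiently small probability and with association of sign $-\sigma$. The strict inequalities of the paradox persist. This gives the required example with $m+2$ values. ∎
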